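# On the reach of measure pre-conditioning: universal learner recovery and its order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizers of a pre-conditioned learning problem are known to converge when the problem forms a full learner recovery system. We show that this hypothesis can be produced from the data, with no continuity of the loss and no compactness or complexity bound on the class. A separability condition and an integrability condition suffice, and neither can be dropped. On compact classes we characterize recovery exactly. For bounded losses we determine how much pre-conditioning can improve a worst-case order of convergence polynomially slower than $n^{-1/2}$: at best, it replaces $n$ by $n\log n$.

## 1 Introduction

A learning agent is usually trained by minimizing a loss averaged over the empirical measure. Sánchez García [17] proposed averaging over another measure built from the sample, and called this **measure pre-conditioning**. His main theorem [17, Theorem 5] assumes that the class of agents is compact and that the pre-conditioned measures satisfy a two-sided Fatou inequality, a situation he calls a *full learner recovery system*. It concludes that the trained agents and their losses converge along a subsequence.

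That theorem does not say whether the data can supply such measures. The sufficient conditions in [17, Proposition 6] combine regularity of the loss with a classical mode of convergence of measures. The strongest of these modes, total variation, cannot be attained for all distributions [6]. The effect of pre-conditioning on the order of convergence is left open in [17].

Here we turn the hypothesis of that theorem into a conclusion, prove a converse, and answer the question on the order of convergence for bounded losses and rates polynomially slower than $n^{-1/2}$.

### 1.1 Organization of this document

Section 2 fixes the terminology. Section 3 constructs the pre-conditioner and proves the converse. Section 4 treats the order of convergence. Section 5 shows that the hypotheses cannot be removed, and Section 6 lists what remains open.

### 1.2 Relation to literature

Artstein and Wets [1] and Hess [10] proved that empirical risks $\Gamma$-converge when the loss is lower semicontinuous in the agent. Feinberg, Kasyanov and Royset [8] allow the measures and the integrands to vary, and Tian and Royset [18] treat discontinuous integrands by relaxing the objective. All of these results require lower semicontinuity of the loss. Theorem 2 requires none, leaves the loss and the class unchanged, and applies to problems where the empirical risks have the wrong limit. It complements [1, 10], which cover some lower semicontinuous losses that fail our separability or integrability condition.

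Skeleton estimates such as [3] learn beyond the range of empirical risk minimization by working with finite subclasses. Theorem 2 instead produces a probability measure whose risk $\Gamma$-converges on the whole class. Its proof uses the principle that closed hypotheses can be decided in the limit, found in Le Cam and Schwartz [13] and Dembo and Peres [5]. It also uses optimization over a confidence set, as in Donoho [7].

The enlargement of the sample size from $n$ to $n\log n$ is known for particular functionals: entropy, support size and power sums [12, 19, 20], certain Bayes envelopes [11], and additive functionals [9]. Niles-Weed and Rigollet [16] proved a lower bound of this form for Wasserstein distances. Theorem 5 gives the lower bound for every bounded learning problem whose empirical rate is slow in the sense of Section 4, with no additivity, symmetry or geometry. We borrow Poissonization and moment matching from [19, 20], and the style of the final iteration from Berens and Lorentz [2]. The additional ingredient is a recursion between the biases at different sample sizes (Proposition 8).

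### 1.3 Necessity of loss-dependent pre-conditioning

Histograms, Parzen windows and barycenters are computed without looking at the loss. Proposition 9 shows that every procedure of this kind fails on some problem with a compact class, a bounded loss and a continuous risk. Our pre-conditioner therefore depends on the loss. It does not depend on the unknown distribution.

## 2 Measure pre-conditionings

Let $X_1,X_2,\dots$ be independent observations with law $\pi$ on a measurable space $Z$, and let $P_n$ be their empirical measure. We write $\|\rho-\sigma\|_{TV}=\sup_A|\rho(A)-\sigma(A)|$.

The agents form a separable metric space $(\mathcal C,d)$. Each $f\in\mathcal C$ has a measurable loss $\ell_f=\ell(f,\cdot):Z\to\mathbb R$. In [17], $z=(x,y)$ and $\ell_f(z)=L(f(x),y)$. A *model* is a nonempty set $\mathcal M$ of laws under which every $\ell_f$ is integrable. The risk, its lower semicontinuous envelope, and the optimal value with regularizer $u$ are
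$$
R_\rho(f)=\int\ell_f\,d\rho,\qquad 
\overline R_\rho(f)=\sup_{U\ni f\text{ open}}\ \inf_U R_\rho,\qquad 
V_u(\rho)=\inf_{\mathcal C}(R_\rho+u).
$$

**Definition 1** (Recovery). A *pre-conditioner* is a sequence of probability measures $\pi_n$ depending measurably on $X_1,\dots,X_n$. It *recovers* $\mathcal M$ if, for every $\pi\in\mathcal M$,
$$
R_{\pi_n}\xrightarrow{\ \Gamma\ }\overline R_\pi\qquad\text{almost surely.}
$$

We consider only pre-conditioners for which $R_{\pi_n}$ is defined and the values $V_u(\pi_n)$ in use are random variables. Those we construct take countably many values in the model, so this is automatic. A *learner* is any sequence of measurable maps $Z^n\to\mathcal C$. An estimator is *consistent* if it converges in probability under every $\pi\in\mathcal M$.

**Remark.** If $R_\pi$ is lower semicontinuous, recovery says exactly that the two inequalities defining a full learner recovery system [17, Definition 2] hold along $(\pi_n)$. Otherwise no sequence of measures satisfies those inequalities, because $\Gamma$-limits are lower semicontinuous.

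## 3 A mathematical framework for universal recovery

### 3.1 Formulation of the problem

**Problem 1.** Fix the class and the loss.

1. Can one pre-conditioner give recovery without knowledge of $\pi$?
2. Can other learning algorithms succeed where pre-conditioning cannot?
3. How much faster than $P_n$ can a pre-conditioner converge?

We use two standard facts [4, Chapters 4 and 6–8]. A sequence of *near-minimizers* of $(F_n)$ satisfies $F_n(f_n)\le\inf F_n+o(1)$.

- **(Γ1)** $F_n\xrightarrow{\Gamma}F$ if and only if, for each $f$,
$$\sup_U\liminf_n\inf_UF_n=\sup_U\limsup_n\inf_UF_n=F(f),$$
where $U$ runs over any base of neighbourhoods of $f$.
- **(Γ2)** $\Gamma$-convergence is preserved by adding a continuous real function. Cluster points of near-minimizers minimize the limit. On a compact space the infima converge.

### 3.2 Main Theorem

The following summary is made precise by Theorems 2, 4 and 5.

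**Theorem 1** (Informal version). *A single pre-conditioner gives recovery at every distribution satisfying a separability and an integrability condition. On a compact class, recovery is possible exactly when the optimal value can be estimated and each regularized problem can be learned by some algorithm. For bounded losses, pre-conditioning improves slow worst-case rates by at most a factor $\log n$ in sample size, and this factor is attained.*

### 3.3 A universal pre-conditioner

**Definition 2** (Regular laws). Fix a countable set $D\subseteq\mathcal C$. A law $\pi$ integrating every $\ell_f$ is *regular* if:

- **(R1)** $\inf_{U\cap D}R_\pi=\inf_UR_\pi$ for every open set $U$;
- **(R2)** every point of $\mathcal C$ has a neighbourhood $U$ such that $\{\ell_g:g\in U\cap D\}$ is uniformly $\pi$-integrable.

Condition (R2) is automatic for bounded losses. Condition (R1) holds in each of these cases:

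- $\mathcal C=D$ is countable.
- $D$ is dense and $R_\pi$ is continuous, however irregular the loss is.
- The loss is bounded, and each $f$ is the limit of a sequence $g_k\in D$ with $\ell_{g_k}\to\ell_f$ pointwise.

In the last case every law is regular, by dominated convergence.

**Theorem 2** (Universal recovery). *Let $\mathcal M$ be any model consisting of regular laws, for example all of them. There is a pre-conditioner with values in a countable subset of $\mathcal M$ such that, for every $\pi\in\mathcal M$, the following hold almost surely.*

1. *$R_{\pi_n}\xrightarrow{\Gamma}\overline R_\pi$.*
2. *If $\{\ell_g:g\in D\}$ is uniformly $\pi$-integrable, then $\inf R_{\pi_n}\to\inf R_\pi$. This applies whenever the loss is bounded or $\mathcal C$ is compact.*
3. *Every cluster point of every sequence $(f_n)$ of near-minimizers of $R_{\pi_n}$ minimizes $\overline R_\pi$. If $\mathcal C$ is compact, then $d(f_n,\operatorname{argmin}\overline R_\pi)\to0$.*

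*If $Z$ is a separable metric space, one can also require $\pi_n\to\pi$ weakly.*

*Proof.* **Step 1: a confidence set.** Put $\ell_g^k=\max(-k,\min(\ell_g,k))$. Let $h_1,h_2,\dots$ list the functions $\ell_g^k/k$ and $(|\ell_g|\wedge k)/k$ for $g\in D$ and $k\in\mathbb N$. If $Z$ is separable metric, include also a countable family of continuous functions, bounded by $1$, that determines weak convergence. Define
$$
\delta(\rho,\sigma)=\sum_j2^{-j}\Big|\int h_j\,d(\rho-\sigma)\Big|.
$$
This pseudometric is pulled back from $[-1,1]^{\mathbb N}$, so every set of laws is $\delta$-separable.

We have $\mathbf E\,\delta(P_n,\pi)\le n^{-1/2}$, and changing one observation changes $\delta(P_n,\pi)$ by at most $2/n$. McDiarmid's inequality gives $\mathbf P(\delta(P_n,\pi)>2n^{-1/4})\le e^{-\sqrt n/2}$. Hence, almost surely, $\pi$ belongs for all large $n$ to
$$
\mathcal N_n=\{\rho\in\mathcal M:\delta(\rho,P_n)<3n^{-1/4}\}.
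$$

**Step 2: countably many closed conditions.** Let $\mathcal B$ be a countable base of nonempty open sets of $\mathcal C$, with $\mathcal C\in\mathcal B$. For $U\in\mathcal B$, $k\in\mathbb N$ and $a\in\mathbb Q$, set
$$
\begin{aligned}
A(U,k,a)&=\Big\{\rho\in\mathcal M:\int\ell_g^k\,d\rho\ge a\ \text{ for all }g\in U\cap D\Big\},\\
T(U,k,a)&=\Big\{\rho\in\mathcal M:\int(|\ell_g|-k)^+d\rho\le a\ \text{ for all }g\in U\cap D\Big\}.
\end{aligned}
$$
Both sets are $\delta$-closed in $\mathcal M$. For the second, note that
$$\int(|\ell_g|-k)^+d\rho=\sup_{k'>k}\int(|\ell_g|\wedge k'-|\ell_g|\wedge k)\,d\rho$$
is a supremum of $\delta$-continuous functions. Enumerate all these sets as $F_1,F_2,\dots$.

**Step 3: the pre-conditioner.** Fix an enumerated countable set $\mathcal Q\subseteq\mathcal M$ containing a dense subset of $\mathcal M$ and a dense subset of each finite intersection of the $F_j$. Let $\pi_n$ be the first element of $\mathcal Q\cap\mathcal N_n$ that maximizes the score
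$$
\sum_{j\le n}3^{-j}\mathbf 1_{F_j}(\rho).
$$
If $\mathcal Q\cap\mathcal N_n$ is empty, take the first element of $\mathcal Q$. The score has finitely many values and the events $\{\rho\in\mathcal N_n\}$ are measurable, so $\pi_n$ is well defined and measurable.

From now on, work on the event of Step 1. Then $\delta(\pi_n,\pi)\to0$, which gives the weak convergence. We claim that
$$
\pi\in F_J\quad\Longrightarrow\quad\pi_n\in F_J\ \text{ for all large }n.\tag{1}
$$
Let $I=\{j\le J:\pi\in F_j\}$, so that $J\in I$. For large $n\ge J$, the set $\mathcal N_n$ contains $\pi$ and has diameter at most $6n^{-1/4}$. It therefore eventually misses each closed set $F_j$ with $j\le J$ and $j\notin I$. Being open, it contains a point of $\mathcal Q\cap\bigcap_{j\in I}F_j$, whose score is at least $\sum_{j\in I}3^{-j}$. A point of $\mathcal N_n\setminus F_J$ has score at most
$$
\sum_{j\in I}3^{-j}-3^{-J}+\sum_{j>J}3^{-j}<\sum_{j\in I}3^{-j}.
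$$
This proves (1).

**Step 4: local infima converge.** Take $U\in\mathcal B$ such that $\{\ell_g:g\in U\cap D\}$ is uniformly $\pi$-integrable. Given a rational $\varepsilon>0$, choose $k$ with $\pi\in T(U,k,\varepsilon)$, and put $H(\rho)=\inf_{g\in U\cap D}\int\ell^k_g\,d\rho$. By (R1),
$$
\big|\inf_UR_\rho-H(\rho)\big|\le\varepsilon\qquad\text{for all }\rho\in T(U,k,\varepsilon).
$$
By (1), this applies to $\pi_n$ for large $n$.

Since $H$ is an infimum of $\delta$-continuous functions, $\limsup H(\pi_n)\le H(\pi)$. Applying (1) to $A(U,k,a)$ for each rational $a<H(\pi)$ gives $\liminf H(\pi_n)\ge H(\pi)$. Letting $\varepsilon\to0$, we obtain
$$
\inf_UR_{\pi_n}\longrightarrow\inf_UR_\pi .
$$
By (R2), such sets $U$ form a base of neighbourhoods at every point. Thus (Γ1) gives assertion 1, the choice $U=\mathcal C$ gives assertion 2, and (Γ2) gives assertion 3. ∎

**Remark.** Write $\rho_n\xrightarrow{m}\pi$ when $\delta(\rho_n,\pi)\to0$ and $(\rho_n)$ satisfies (1) for every $J$. Step 4 shows that this mode of convergence gives a full learner recovery system, in the sense of [17], on the regular laws with lower semicontinuous risk. Step 3 shows that it is attainable from the data.

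#### 3.3.1 Example: classifiers of bounded perimeter

Let $p\ge2$, and let $\mathcal C$ consist of the finite unions of half-open rational boxes in $[0,1)^p$ with perimeter strictly below a fixed bound. Use the volume of the symmetric difference as the metric, and use the $0$–$1$ classification loss.

If the features have no atoms, any classifier can be made to fit the sample exactly by adding and removing tiny boxes. The empirical risks therefore $\Gamma$-converge to $0$, even when the labels are pure noise. Since $\mathcal C$ is countable and the loss is bounded, Theorem 2 gives the correct limit for every distribution, including singular ones.

### 3.4 The envelope theorem and a converse

**Lemma 3** (Regularized values determine the limit). *Let $\mathcal C$ be compact, and let $F_n,F:\mathcal C\to\mathbb R$, with $F$ bounded below. Then $F_n\xrightarrow{\Gamma}\overline F$ if and only if $\inf(F_n+u)\to\inf(F+u)$ for every Lipschitz function $u$.*

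*Proof.* Necessity follows from (Γ2). For sufficiency, fix $f$ and write $e_\kappa F=\inf_g\{F(g)+\kappa d(f,g)\}$. Then $e_\kappa F\uparrow\overline F(f)$ as $\kappa\to\infty$, and $e_\kappa F_n\to e_\kappa F$.

If $f_n\to f$, then $F_n(f_n)\ge e_\kappa F_n-\kappa d(f,f_n)$. Hence $\liminf F_n(f_n)\ge\overline F(f)$.

Given $r>0$, choose $\kappa$ with $\inf F+\kappa r>\overline F(f)+1$. For large $n$, points outside the ball $B(f,r)$ contribute more than $\overline F(f)+1$ to the infimum $e_\kappa F_n$. That infimum tends to a number at most $\overline F(f)$, so $\limsup_n\inf_{B(f,r)}F_n\le\overline F(f)$. ∎

**Theorem 4** (Characterization of recovery). *Let $\mathcal C$ be compact, and let $\mathcal M$ be any model in which each risk is bounded below. The following are equivalent.*

- **(a)** *For every Lipschitz $u$ there is a learner $f_n^u$ such that $d(f^u_n,\operatorname{argmin}(\overline R_\pi+u))\to0$ in probability for all $\pi\in\mathcal M$.*
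- **(b)** *For every Lipschitz $u$, the functional $V_u-V_0$ has a consistent estimator.*
- **(c)** *There is a pre-conditioner with countably many values, all in $\mathcal M$, such that $R_{\pi_n}-V_0(\pi_n)\xrightarrow{\Gamma}\overline R_\pi-V_0(\pi)$ almost surely for all $\pi\in\mathcal M$.*

*Moreover, some pre-conditioner recovers $\mathcal M$ if and only if these conditions hold and $V_0$ has a consistent estimator.*

Thus, if each regularized problem is learned in probability by its own algorithm, then one pre-conditioner makes all near-minimizers of all these problems approach the solution sets almost surely.

*Proof.* (a)⇒(b). We use a discrete form of the envelope theorem (compare [15]). Fix $u$ and $\pi$, and put $v(t)=V_{tu}(\pi)$. This function is $\|u\|_\infty$-Lipschitz. If $f$ minimizes $\overline R_\pi+tu$, then $v(s)\le v(t)+(s-t)u(f)$ for all $s$. So any minimizer $f_i$ at $t=i/k$ satisfies
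$$
v\big(\tfrac{i+1}k\big)-v\big(\tfrac ik\big)\le\frac{u(f_i)}k\le v\big(\tfrac ik\big)-v\big(\tfrac{i-1}k\big).
$$
Summing over $1\le i\le k$ gives
$$
\Big|\frac1k\sum_{i=1}^ku(f_i)-\big(V_u(\pi)-V_0(\pi)\big)\Big|\le\frac{2\|u\|_\infty}k .
$$
Let $I_{n,k}$ be the closed interval with centre $\frac1k\sum_{i=1}^ku(f_n^{iu/k})$ and radius $(2\|u\|_\infty+1)/k$. For fixed $k$, it contains $V_u(\pi)-V_0(\pi)$ with probability tending to one.

Take the largest $K\le n$ for which $\bigcap_{k\le K}I_{n,k}$ is nonempty, and output the left endpoint of this intersection. For each fixed $k$, with probability tending to one, both the output and the target lie in $I_{n,k}$. The estimator is therefore consistent.

(b)⇒(c). Choose Lipschitz functions $u_j$ dense in $C(\mathcal C)$, and let $W=(V_{u_j}-V_0)_j:\mathcal M\to\mathbb R^{\mathbb N}$. For each coordinate, apply its estimator to $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$ and take the median. Hoeffding's inequality and the Borel–Cantelli lemma show that the resulting vector $\widehat W_n$ converges to $W(\pi)$ almost surely in the product metric.

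Choose $\rho_1,\rho_2,\dots\in\mathcal M$ whose images are dense in $W(\mathcal M)$. Let $\pi_n$ be the first of $\rho_1,\dots,\rho_n$ whose image is nearest to $\widehat W_n$. Then $W(\pi_n)\to W(\pi)$ almost surely. Since $|V_u-V_{u'}|\le\|u-u'\|_\infty$, convergence extends from the $u_j$ to all continuous $u$, and Lemma 3 gives (c).

(c)⇒(a). For each possible value $\rho$ of $\pi_n$, fix a $1/n$-minimizer of $R_\rho+u$. These choices define a learner, which converges by (Γ2).

Finally, if $V_0$ has a consistent estimator, include it as a further coordinate of $W$ to obtain recovery. Conversely, recovery makes $V_u(\pi_n)$ a consistent estimator of $V_u$ for every Lipschitz $u$, by Lemma 3. ∎

## 4 Order of convergence

### 4.1 Background and notation

In this section $0\le\ell\le1$, and $\pi$ ranges over all laws on $Z$. Let $\mathcal U$ be any nonempty set of bounded regularizers for which $V_u$ is measurable on the space of laws. Measurability holds, for example, if $u$ is continuous and every law satisfies (R1). Define
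$$
\mathcal E(\pi_n)=\sup_\pi\ \sup_{u\in\mathcal U}\ \mathbf E_\pi\big|V_u(\pi_n)-V_u(\pi)\big|.
$$

The choice $\mathcal U=\{0\}$ measures convergence of the total loss. Taking all bounded $1$-Lipschitz functions, as Lemma 3 suggests, also controls the trained agents. Indeed, if $f_n$ is a measurable $\eta$-minimizer of $R_{\pi_n}$, then
$$
\mathbf E_\pi\inf_{g\in\mathcal C}\big\{d(f_n,g)+R_\pi(g)-\inf R_\pi\big\}\le2\,\mathcal E(\pi_n)+\eta.\tag{2}
$$
To see this, take $u(f)=-\inf_g\{R_\pi(g)+d(f,g)\}$. Then $V_u(\pi)\ge0$, so
$$-u(f_n)\le R_{\pi_n}(f_n)-V_u(\pi_n)\le V_0(\pi_n)+\eta+V_u(\pi)-V_u(\pi_n).$$
Subtract $V_0(\pi)$ and take expectations.

**Definition 3** (Slow rate). A *slow rate* is a nonincreasing function $r:(0,\infty)\to(0,\infty)$ such that $s^\alpha r(s)$ is nondecreasing for some $\alpha\in(0,1/2)$.

**Theorem 5** (The largest possible gain). *Let $r$ be a slow rate.*

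1. *If some pre-conditioner satisfies $\mathcal E(\pi_n)=O(r(n\log n))$, then $\mathcal E(P_n)=O(r(n))$.*
2. *If $\mathcal E(P_n)\asymp r(n)$, there is $c>0$ such that every pre-conditioner satisfies $\mathcal E(\pi_n)\ge c\,r(n\log n)$ for all large $n$.*
3. *For every $\alpha\in(0,1/2)$ there is a problem with compact $\mathcal C$, and with $\mathcal U$ the set of all $1$-Lipschitz functions, for which $\mathcal E(P_n)\asymp n^{-\alpha}$ and some pre-conditioner has $\mathcal E(\pi_n)\asymp(n\log n)^{-\alpha}$.*

The proofs of parts 1 and 2 use only that $V_u(\pi_n)$ is a statistic. They therefore apply to arbitrary estimators of the optimal values.

### 4.2 Two random measures that a sample cannot distinguish

**Lemma 6** (Moment matching). *There is an absolute constant $C_0\ge1$ with the following property. Let $J\ge2$ be an integer, let $0<\theta\le1/2$, and put $Y=\{2,3\}\cup\{1,4,9,\dots,J^2\}$. Then*
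$$
\beta_0=\delta_0+C_0\theta\sum_{y\in Y}y^{-3}\delta_y
$$
*has the same moments of orders $0,\dots,J$ as some nonnegative measure $\beta_1$ supported on $\{\theta\}\cup Y$.*

*Proof.* Lagrange interpolation at the nodes $\{\theta\}\cup Y$ gives $p(0)=\sum_xc_xp(x)$ for every polynomial of degree at most $J$, where $c_x=\prod_{x'\ne x}x'/(x'-x)$. In particular $c_\theta>0$. For $1\le k\le J$,
$$
\prod_{j\le J,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2(J!)^2}{(J-k)!\,(J+k)!}\le2 .
$$
Consequently,
$$
|c_y|\le\frac{\theta}{y-\theta}\cdot\frac{12}{|y-2|\,|y-3|}\quad(y=k^2),\qquad
|c_y|\le\frac{3\theta}{y-\theta}\prod_{j\le J}\Big|1-\frac y{j^2}\Big|^{-1}\quad(y=2,3).
$$
The last product is bounded uniformly in $J$. Hence $|c_y|\le C_0\theta y^{-3}$ on $Y$ for an absolute constant $C_0$. Take $\beta_1=c_\theta\delta_\theta+\sum_{y\in Y}(c_y+C_0\theta y^{-3})\delta_y$. ∎

Two features of this pair will matter: the weights of $\beta_0$ decay quickly, and $\beta_1$ has no mass below $\theta$.

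Fix a law $\pi$, an integer $n\ge2$ and $0<\theta\le\theta_0:=1/(2C_0)$. Put
$$
m=8n,\qquad J=\lceil2\log n\rceil,\qquad M=M_n=16Jm .
$$
Then $M_n\asymp n\log n$ and $M_n\le M_{n+1}\le3M_n$.

Let $\Pi_s$ denote a sum of $\mathrm{Poi}(s)$ unit masses at independent points with law $\pi$. For a finitely supported measure $\beta=\sum_xw_x\delta_x$ on $[0,\infty)$, define, with independent summands,
$$
\xi_\beta=w_0\pi+\sum_{x>0}\frac xM\,\Pi_{Mw_x/x}.
$$
Write $\xi_i=\xi_{\beta_i}$, and let $|\xi_i|$ be its total mass. Put $\mu_i=\xi_i/|\xi_i|$, with $\mu_i=\pi$ if $\xi_i=0$. Because the moments of orders zero and one match,
$$
\mathbf E|\xi_i|=w:=|\beta_0|\in[1,2],\qquad 
\operatorname{Var}|\xi_i|=\frac1M\int x\,d\beta_0\le\frac1M.\tag{3}
$$

**Lemma 7** (Indistinguishability). $\ \big\|\mathbf E\,\mu_0^{\otimes n}-\mathbf E\,\mu_1^{\otimes n}\big\|_{TV}\le33/n$.

*Proof.* Given $\xi_i$, draw an infinite independent sample from $\mu_i$ and retain its first $\mathrm{Poi}(m|\xi_i|)$ terms. The retained string is a Poisson process of intensity $m\xi_i$, listed in uniformly random order.

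Equivalently, repeat each point of weight $x/M$ a $\mathrm{Poi}(\lambda_x)$ number of times, where $\lambda_x=x/(16J)\le J/16$. Add $\mathrm{Poi}(mw_0)$ fresh points with law $\pi$, each appearing once, and shuffle. We count points by their labels, so coincidences of their locations play no role.

Let $p_\lambda\in\ell^1$ be the Poisson probability vector with mean $\lambda$. By Poisson thinning, the numbers of points appearing exactly $j$ times, $j\ge1$, are independent Poisson variables with means
$$
\frac mj\int p_{\lambda_x}(j-1)\,d\beta_i(x).
$$
Given these numbers, the locations are independent with law $\pi$, so the conditional law of the string does not depend on $i$. Two Poisson laws differ in total variation by at most the difference of their means. The laws of the two strings therefore differ by at most
$$
m\,\Big\|\int p_{\lambda_x}\,d(\beta_0-\beta_1)(x)\Big\|_{\ell^1}.
$$

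We have $\partial_\lambda p_\lambda=(S-I)p_\lambda$, where $S$ is the shift, so the $k$-th derivative has norm at most $2^k$. On $[0,J/16]$, the Taylor polynomial of degree $J$ thus has remainder at most
$$
\frac{(J/8)^{J+1}}{(J+1)!}\le(e/8)^{J+1}\le e^{-J}\le n^{-2}.
$$
The polynomial integrates to zero against $\beta_0-\beta_1$. Hence the laws of the strings differ by at most $4mn^{-2}=32/n$.

Finally, $|\xi_0|\ge1$, so by Chebyshev's inequality the string for $i=0$ has fewer than $n$ terms with probability at most $1/n$. Comparing the first $n$ terms proves the lemma. ∎

### 4.3 A recursion for the bias

Fix also $u\in\mathcal U$, and put $g(\rho)=V_u(\pi)-V_u(\rho)$. This function is $1$-Lipschitz in total variation and takes values in $[-1,1]$. Extend it to finite measures by
$$
G(\xi)=|\xi|\,g(\xi/|\xi|)=\sup_{f\in\mathcal C}\int\big(V_u(\pi)-\ell_f-u(f)\big)\,d\xi,\qquad G(0)=0.
$$
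Then $G$ is sublinear and $G(\pi)=0$. Define the Poissonized bias
$$
B(s)=\mathbf E\,G(\Pi_s/s),\qquad s>0.
$$

Jensen's inequality gives $B\ge0$, and clearly $B\le1$. The function $B$ is nonincreasing, which is the Poisson form of the monotonicity in [14]. Indeed, for $s<s'$, obtain $\Pi_s$ by thinning $\Pi_{s'}$. The conditional mean of $\Pi_s/s$ is then $\Pi_{s'}/s'$, and $G$ is convex.

For integers $N\ge1$,
$$
\big|B(N)-\mathbf E|g(P_N)|\big|\le3N^{-1/2}.\tag{4}
$$
To check this, build $\Pi_N$ from the first $K\sim\mathrm{Poi}(N)$ observations. Then $|G(\Pi_N/N)-g(P_N)|\le2|K-N|/N$, which has mean at most $2N^{-1/2}$. Moreover, $\mathbf E\,g(P_N)\ge0$ by Jensen's inequality, and $\operatorname{Var}g(P_N)\le1/N$ by the Efron–Stein inequality.

**Proposition 8** (Bias recursion). *Suppose a statistic $T$ of $n\ge2$ observations satisfies $\mathbf E_\rho|T-V_u(\rho)|\le\varepsilon$ for every law $\rho$. Then, for every $\pi$ and every $0<\theta\le\theta_0$,*
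$$
B(2M_n/\theta)\le4\varepsilon+C_1n^{-1/2}+C_0\theta\sum_{y=1}^\infty y^{-3}B(\theta M_ny^{-4}),\tag{5}
$$
*where $C_1$ is an absolute constant.*

*Proof.* Clip $V_u(\pi)-T$ to $[-1,1]$. The result estimates $g$ with mean error at most $\varepsilon$. Lemma 7 therefore gives
$$|\mathbf E\,g(\mu_0)-\mathbf E\,g(\mu_1)|\le2\varepsilon+66/n.$$
By (3), $|\mathbf E\,G(\xi_i)-w\,\mathbf E\,g(\mu_i)|\le M^{-1/2}$. Hence
$$
\mathbf E\,G(\xi_1)\le\mathbf E\,G(\xi_0)+4\varepsilon+C_1n^{-1/2}.
$$

For $\xi_0$, write $w_y=C_0\theta y^{-3}$. Sublinearity, $G(\pi)=0$ and monotonicity of $B$ give
$$
\mathbf E\,G(\xi_0)\le\sum_{y\in Y}w_yB(Mw_y/y)\le C_0\theta\sum_{y\ge1}y^{-3}B(\theta My^{-4}).
$$

For $\xi_1$, write $\beta_1=\sum_xw'_x\delta_x$. Every node satisfies $x\ge\theta$. We can therefore obtain each $\Pi_{Mw'_x/x}$ from an independent $\Pi_{Mw'_x/\theta}$ by keeping each point with probability $\theta/x$. Given the unthinned processes, the mean of $\xi_1$ is $\theta/M$ times their sum, and this sum has the law of $\Pi_{Mw/\theta}$. By convexity and $1\le w\le2$,
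$$
\mathbf E\,G(\xi_1)\ge wB(wM/\theta)\ge B(2M/\theta).
$$
The last three displays give (5). ∎

### 4.4 Proof of Theorem 5

Let $B^*$ be the supremum of $B$ over $\pi$ and $u\in\mathcal U$. It is nonincreasing, takes values in $[0,1]$, and satisfies (5) with $\varepsilon=\mathcal E(\pi_n)$. By (4), $|B^*(N)-\mathcal E(P_N)|\le3N^{-1/2}$.

A slow rate satisfies $r(s/K)\le K^\alpha r(s)$ for $K\ge1$. In particular, $n^{-1/2}=o(r(n\log n))$.

Suppose that $2M_n/\theta\le s<6M_n/\theta$ and that $B^*\le Ar$ on $(0,s]$. Since $\theta^2y^{-4}s/6\le\theta M_ny^{-4}\le s$, inequality (5) yields
$$
B^*(s)\le4\,\mathcal E(\pi_n)+C_1n^{-1/2}+\kappa(\theta)A\,r(s),\qquad 
\kappa(\theta)=3C_0\theta^{1-2\alpha}\sum_{y\ge1}y^{4\alpha-3}.\tag{6}
$$
Because $\alpha<1/2$, the series converges and $\kappa(\theta)\to0$ as $\theta\to0$.

**Part 1.** Fix $\theta\le\theta_0$ with $\kappa(\theta)\le1/2$. Put $A(t)=\sup_{0<s\le t}B^*(s)/r(s)$, which is at most $1/r(t)$ and hence finite.

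For $s\ge2M_2/\theta$, choose $n$ with $2M_n/\theta\le s<6M_n/\theta$. Then $s\asymp n\log n$, so the first two terms in (6) total at most $Cr(s)$, with $C$ independent of $s$. For smaller $s$, the bound $B^*(s)\le Cr(s)$ holds after enlarging $C$. Thus $A(t)\le C+A(t)/2$ for every $t$, and $B^*\le2Cr$.

**Part 2.** The hypothesis, together with (4) and monotonicity, gives constants $a,A>0$ such that $B^*\le Ar$ everywhere and $B^*(s)\ge ar(s)$ for large $s$. Fix $\theta\le\theta_0$ with $\kappa(\theta)A\le a/2$, and take $s=2M_n/\theta$ in (6). For large $n$,
$$
4\,\mathcal E(\pi_n)\ge\tfrac a2\,r(2M_n/\theta)-C_1n^{-1/2}\ge4c\,r(n\log n),
$$
where $c>0$ does not depend on the pre-conditioner.

**Part 3.** Let $Z=\mathbb N$ and $F(\rho)=\sum_z\rho_z^{1+\alpha}$. We use a result of Jiao, Venkat, Han and Weissman [12, Theorem 3]. For $0<\alpha<1/2$, they give an estimator of $F$ from $\mathrm{Poi}(n)$ observations, not depending on the alphabet size, with mean squared error $O((n\log n)^{-2\alpha})$ uniformly over finitely supported laws.

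Clip that estimator to $[0,1]$ and apply it to $\mathrm{Poi}(n/2)$ observations, returning $0$ if more than $n$ are needed. This event has probability at most $2/n$. After averaging over the auxiliary randomness, we have an estimator $\widehat F_n$ of $n$ observations with
$$
\sup_\pi\mathbf E_\pi|\widehat F_n-F(\pi)|=O\big((n\log n)^{-\alpha}\big).\tag{7}
$$
The bound extends to all laws on $\mathbb N$ by continuity in total variation.

Let $\mathcal C=[0,1]^{\mathbb N}$, with $d(q,q')=\sum_z2^{-z}|q_z-q'_z|$, and define
$$
\ell(q,z)=\tfrac12\big(1-q_z+\min\{1,\Psi(q)\}\big),\qquad\Psi(q)=\frac\alpha{1+\alpha}\sum_yq_y^{1+1/\alpha}.
$$
For $0\le x\le1$, the maximum of $xq-\frac\alpha{1+\alpha}q^{1+1/\alpha}$ over $q\in[0,1]$ is $x^{1+\alpha}/(1+\alpha)$. It follows that
$$V_0=\tfrac12\Big(1-\frac F{1+\alpha}\Big).$$
Always $F(P_n)\ge n^{-\alpha}$, whereas $F$ is arbitrarily small at uniform laws on large sets. Therefore $\mathcal E(P_n)\ge n^{-\alpha}/3$.

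For a $1$-Lipschitz $u$, put $u_k(q)=u(q_1,\dots,q_k,0,\dots)$, so that $\|u-u_k\|_\infty\le2^{-k}$. Minimizing first over the coordinates beyond $k$ shows that $2V_{u_k}(\rho)$ is the infimum, over $q=(q_1,\dots,q_k,0,\dots)$, of
$$
2u(q)+1-\sum_{z\le k}\rho_zq_z+\min\Big\{\sum_{z\le k}\rho_z,\ \ \Psi(q)-\frac1{1+\alpha}\sum_{z>k}\rho_z^{1+\alpha}\Big\}.
$$
Consequently,
$$
|V_u(\rho)-V_u(\pi)|\le2^{1-k}+\sum_{z\le k}|\rho_z-\pi_z|+|F(\rho)-F(\pi)|.
$$
Take $k=\lceil\log_2n\rceil$, and let $\pi_n$ minimize $\sum_{z\le k}|\rho_z-P_n(\{z\})|+|F(\rho)-\widehat F_n|$ over $\rho$ to within $1/n$. Comparison with $\rho=\pi$ gives
$$
\mathcal E(\pi_n)\le\frac3n+2\sqrt{\frac kn}+2\sup_\pi\mathbf E_\pi|\widehat F_n-F(\pi)|,
$$
which is $O((n\log n)^{-\alpha})$ by (7). Parts 1 and 2 supply the two remaining bounds. ∎

## 5 Outside of the framework

### 5.1 Pre-conditioners that ignore the loss

Let $\mathcal C_0=\{0,2\}\cup\{1/k:k\in\mathbb N\}$, a compact subset of $\mathbb R$.

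**Proposition 9.** *For every pre-conditioner on $Z=\mathbb R$, there are a $[0,1]$-valued loss on $\mathcal C_0$ and a law $\pi$ with the following property. The risk $R_\pi$ is continuous and has a unique minimizer, but almost surely no sequence of near-minimizers of $R_{\pi_n}$ clusters at it.*

*Proof.* By the theorem of Devroye and Györfi [6], for any sequence of distribution estimates on $\mathbb R$ and any $\eta>0$, some law $\pi$ satisfies $\inf_n\|\pi_n-\pi\|_{TV}\ge1/2-\eta$ almost surely. Take $\eta=1/10$. Let $(A_k)$ enumerate a countable algebra generating the Borel sets, and put
$$
\ell(1/k,z)=\tfrac12\big(1+\mathbf 1_{A_k}(z)-\pi(A_k)\big),\qquad\ell(0,\cdot)=\tfrac12,\qquad\ell(2,\cdot)=\tfrac25.
$$
The true risk is $1/2$ except at its isolated minimizer $2$. However,
$$\inf_kR_{\pi_n}(1/k)=\tfrac12(1-\|\pi_n-\pi\|_{TV})\le\tfrac3{10},\qquad R_{\pi_n}(2)=\tfrac25.\qquad∎$$

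For this same problem, Theorem 2 gives a pre-conditioner that recovers every law.

### 5.2 Without separability

**Proposition 10.** *There are compact metric spaces $\mathcal C$ and $Z$, a jointly Borel $[0,1]$-valued loss, and a model in which every risk is lower semicontinuous with a unique minimizer, such that no learner converges in probability to the minimizer throughout the model.*

*Proof.* We define primes $q_j$ and finite sets $A_j$ recursively. Choose $q_j\ge\max(2^jj^2,|A_1\times\dots\times A_{j-1}|)$ and an injection $c_j:A_1\times\dots\times A_{j-1}\to\mathbb F_{q_j}$. Let $A_j$ consist of a symbol $*$ and all polynomials over $\mathbb F_{q_j}$ of degree less than $j$.

Put $\Theta=\prod_jA_j$ and $Z=\prod_j\mathbb F_{q_j}^2$. For $\tau\in\Theta$, let $S_j(\tau)=\mathbb F_{q_j}^2$ if $\tau_j=*$. Otherwise let $S_j(\tau)$ be the graph of
$$
x\mapsto\tau_j(x)+c_j(\tau_1,\dots,\tau_{j-1})\,x^j.
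$$
Let $\pi_\tau$ be the product of the uniform laws on the sets $S_j(\tau)$. Let $\Theta_\infty$ consist of the sequences with infinitely many entries other than $*$.

Set $\mathcal C=\Theta\cup\{o\}$, where $o$ is an isolated point with loss $1/2$. Put $\ell(\tau,z)=0$ if $\tau\in\Theta_\infty$ and $z\in\prod_jS_j(\tau)$, and $\ell(\tau,z)=1$ otherwise. This loss is Borel.

Suppose $\tau'\in\Theta_\infty$ and $\tau'\ne\tau$. For infinitely many $j$, we have $\tau'_j\ne*$ and the two leading coefficients $c_j$ differ. For these $j$, the set $S_j(\tau')$ contains a fraction at most $j/q_j\le1/2$ of $S_j(\tau)$. Hence $R_{\pi_\tau}=1$ on $\Theta$, except that $R_{\pi_\tau}(\tau)=0$ when $\tau\in\Theta_\infty$. The risk is thus lower semicontinuous. Its unique minimizer is $\tau$ if $\tau\in\Theta_\infty$, and $o$ otherwise.

For $I\subseteq\mathbb N$, draw $\tau_j$ independently and uniformly among the polynomials for $j\in I$, and set $\tau_j=*$ elsewhere. Let $Q_I^n=\mathbf E\,\pi_\tau^{\otimes n}$. We claim that
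$$
\big\|Q_I^n-Q^n_{I\cap[1,k)}\big\|_{TV}\le2^{1-k}\qquad(k\ge n).\tag{8}
$$
The coordinates before $k$ have the same joint law under both measures. For $j\ge k$, condition on $\tau_1,\dots,\tau_{j-1}$ and on the earlier coordinates of the sample. If $j\notin I$, the $j$-th coordinates are independent and uniform. If $j\in I$, their abscissae are independent and uniform. When the abscissae are distinct, interpolation shows that the ordinates are also independent and uniform, because $j\ge n$. The conditional law is therefore within $n^2/q_j\le2^{-j}$ of uniform. Coupling the coordinates successively proves (8).

Suppose a learner $(f_n)$ converges throughout the model. Start with $I_0=\emptyset$. Given a finite set $I_i$, choose $n_i>i$ with $Q^{n_i}_{I_i}(f_{n_i}=o)\ge3/4$. Form $I_{i+1}$ by adjoining one integer larger than $3$, $n_i$ and all elements of $I_i$.

For $I=\bigcup_iI_i$, inequality (8) gives $Q_I^{n_i}(f_{n_i}=o)\ge1/2$ for all $i$. But $I$ is infinite, so $Q_I^n(f_n=o)\to0$ by dominated convergence. This is a contradiction. ∎

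### 5.3 Without uniform integrability

**Proposition 11.** *There are a nonnegative loss on $\mathcal C_0$ and a model in which every risk is continuous with a unique minimizer, such that no learner converges in probability to the minimizer throughout the model.*

*Proof.* Let $Z=\{0\}\cup\mathbb N^2$, $\ell(0,\cdot)=1$ and $\ell(2,\cdot)=1/2$. Put $\ell(1/k,(k,a))=2^{k+a}$, and let $\ell(1/k,\cdot)$ vanish elsewhere.

The model is indexed by sequences $(a_k)$ in $\mathbb N\cup\{\infty\}$ with at most one infinite entry. The corresponding law puts mass $2^{-k-a_k}$ at $(k,a_k)$ when $a_k$ is finite, and the remaining mass at $0$. The risk at $1/k$ is $1$ if $a_k$ is finite and $0$ otherwise. So the risk is continuous, and its unique minimizer is $2$ exactly when all entries are finite.

Suppose $(f_n)$ converges throughout the model. Start with $a_k\equiv1$ and $k_0=n_0=1$. At stage $i$, do the following.

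1. Choose $k_i>k_{i-1}$ with $n_{i-1}2^{-k_i}\le1/8$.
2. Let $\sigma_i$ be the law obtained by temporarily setting $a_{k_i}=\infty$. Choose $n_i>n_{i-1}$ with $\mathbf P_{\sigma_i}(f_{n_i}=2)\le1/4$.
3. Give $a_{k_i}$ a finite value with $n_i2^{-a_{k_i}}\le1/8$.

The final sequence has only finite entries. Its law $\pi$ satisfies
$$\|\pi-\sigma_i\|_{TV}\le2^{-a_{k_i}}+2^{-k_{i+1}}\le\frac1{4n_i}.$$
Hence $\mathbf P_\pi(f_{n_i}=2)\le1/2$ for all $i$, although the minimizer is the isolated point $2$. ∎

### 5.4 Without concavity

Optimal values are both concave and Lipschitz in total variation. The Lipschitz property alone does not imply Theorem 5, as it permits a polynomial gain.

**Proposition 12.** *For $0<\alpha<1/2$, there is a functional $\Phi$ on the laws on $\mathbb N$, Lipschitz in total variation, that can be estimated with worst-case mean error $O(n^{-\alpha})$, while $\Phi(P_n)$ has worst-case mean error at least $c\,n^{-\alpha/(1+\alpha)}$.*

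*Proof.* Define
$$
\phi_t(\rho)=\sum_z\rho_z(1-e^{-t\rho_z}),\qquad\Phi(\rho)=\sup_{t\in\{1,2,4,\dots\}}\min\{\phi_t(\rho),t^{-\alpha}\}.
$$
The derivative of $x(1-e^{-tx})$ lies in $[0,2]$, so $\Phi$ is $2$-Lipschitz.

Let $\nu=n/2$, and let $K_z$ be the counts among $\mathrm{Poi}(\nu)$ observations. For $t\le\nu$, put $p=t/\nu$ and $h(j)=j(1-(1-p)^{j-1})$, with $h(0)=0$. Then $\nu^{-1}\sum_zh(K_z)$ is unbiased for $\phi_t$. Its variance is at most $4/\nu$, because the counts are independent and
$$h(j+1)-h(j)=1-(1-p)^j+jp(1-p)^{j-1}\in[0,2].$$
Substitute these estimates into $\Phi$ and omit the terms with $t>\nu$. Return $0$ if more than $n$ observations are needed, and average over the Poisson sample size. The mean error is $O(n^{-\alpha}+n^{-1/2}\log n)=O(n^{-\alpha})$.

On the other hand, $\Phi$ is arbitrarily small at uniform laws on large sets, while always $\phi_t(P_n)\ge1-e^{-t/n}$. Taking $t\asymp n^{1/(1+\alpha)}$ gives the lower bound. ∎

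## 6 Conclusions and further work

At a fixed distribution, pre-conditioning can turn failure into convergence, and one pre-conditioner does so at all regular laws. Uniformly over distributions, its effect on slow rates is limited to a logarithmic enlargement of the sample. Two questions remain.

### 6.1 Computation

Theorems 2 and 4 are existence results, and we make no claim of computational efficiency.

**Open Question 1.** For which classes can a recovering pre-conditioner be computed in polynomial time?

### 6.2 The parametric endpoint

If some pre-conditioner has $\mathcal E(\pi_n)=O(n^{-1/2})$, Theorem 5 gives $\mathcal E(P_n)=O(n^{-\alpha})$ for every $\alpha<1/2$. The recursion (6) does not contract at $\alpha=1/2$.

**Open Question 2.** What is the largest possible gain at this endpoint?

## References

[1] Z. Artstein and R. J-B Wets, Consistency of minimizers and the SLLN for stochastic programs, *J. Convex Anal.* 2 (1995).

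[2] H. Berens and G. G. Lorentz, Inverse theorems for Bernstein polynomials, *Indiana Univ. Math. J.* 21 (1972).

[3] K. L. Buescher and P. R. Kumar, Learning by canonical smooth estimation, Parts I and II, *IEEE Trans. Automat. Control* 41 (1996).

[4] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.

[5] A. Dembo and Y. Peres, A topological criterion for hypothesis testing, *Ann. Statist.* 22 (1994).

[6] L. Devroye and L. Györfi, No empirical probability measure can converge in the total variation sense for all distributions, *Ann. Statist.* 18 (1990).

[7] D. L. Donoho, One-sided inference about functionals of a density, *Ann. Statist.* 16 (1988).

[8] E. A. Feinberg, P. O. Kasyanov and J. O. Royset, Epi-convergence of expectation functions under varying measures and integrands, arXiv:2208.03805.

[9] Y. Hao and A. Orlitsky, Data amplification: instance-optimal property estimation, arXiv:1903.01432.

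[10] C. Hess, Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator, *Ann. Statist.* 24 (1996).

[11] J. Jiao, Y. Han, I. Fischer-Hwang and T. Weissman, Estimating the fundamental limits is easier than achieving the fundamental limits, arXiv:1707.01203.

[12] J. Jiao, K. Venkat, Y. Han and T. Weissman, Minimax estimation of functionals of discrete distributions, *IEEE Trans. Inform. Theory* 61 (2015); arXiv:1406.6956.

[13] L. Le Cam and L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, *Ann. Math. Statist.* 31 (1960).

[14] W.-K. Mak, D. P. Morton and R. K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, *Oper. Res. Lett.* 24 (1999).

[15] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, *Econometrica* 70 (2002).

[16] J. Niles-Weed and P. Rigollet, Estimation of Wasserstein distances in the spiked transport model, *Bernoulli* 28 (2022); arXiv:1909.07513.

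[17] J. Sánchez García, On the impact of measure pre-conditionings on general parametric ML models and transfer learning via domain adaptation, arXiv:2403.02432.

[18] L. Tian and J. O. Royset, Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications, arXiv:2507.15801.

[19] G. Valiant and P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, *Proc. STOC* (2011).

[20] Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory* 62 (2016).
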